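# A randomized QP-free method using fewer than √m linear systems for convex quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many Karush–Kuhn–Tucker (KKT) linear systems are needed to solve a linear or convex quadratic program with $m$ inequality constraints. From an approximately centered primal–dual pair, path-following methods reduce the duality gap by a factor $\varepsilon$ with $O(\sqrt m\log(1/\varepsilon))$ systems. We prove that the exponent $1/2$ is not optimal. There is a randomized QP-free method which, from the same starting information, uses an expected number $O(m^{1/2-1/21000}\log(1/\varepsilon))$ of systems. Each system has one right-hand side, and the method has no other access to the constraint matrix. No sparsity, nondegeneracy or conditioning assumption is needed. The result concerns oracle complexity: computation between solves is unrestricted, the method is obtained by a minimax argument, and no bound on running time is claimed.

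**MSC:** 90C20; 90C05; 90C51; 90C60

**Keywords:** QP-free method; Linear programming; Convex quadratic programming; Oracle complexity; Randomized algorithm

## 1 Introduction

At each iteration, sequential quadratic programming for inequality constrained optimization solves a quadratic program (QP)

$$\min\ c^Tx+\tfrac12x^THx\quad\text{s.t.}\quad Ax\le b,\qquad A\in\mathbb R^{m\times n},\quad H\succeq0. \tag{1}$$

QP-free methods [1, 2] replace this subproblem by linear systems with matrices

$$\begin{pmatrix}H&A^T\\ A&-\Theta\end{pmatrix},\qquad \Theta\text{ positive diagonal}. \tag{2}$$

For example, the matrix in the filter method of Shang, Jin and Pu [3] takes this form after row scaling, whenever its Fischer–Burmeister row coefficients are positive. The convergence theory of these methods is asymptotic. It does not say how many systems (2) are needed to do the work of one problem (1).

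The best general answer comes from interior point methods. Renegar [4] and Monteiro and Adler [5] showed that $O(\sqrt m)$ systems suffice to halve the duality gap. For linear programs, Lee and Sidford [6] replaced $m$ by the rank of $A$, up to logarithmic factors. This gives no gain when $m$ and the rank are comparable. Deza, Nematollahi and Terlaky [7] showed that the square root is nearly tight for methods that stay close to the central path. Smaller exponents are known for special problems, including unit-capacity flows [8], M-matrices [9] and low-accuracy $\ell_\infty$ regression [10].

We count solves in the oracle model of Nemirovski and Yudin [11], as was recently done for matrix–vector products in matrix games [12, 13]. To our knowledge, no exponent below $1/2$ was known for general linear programs in this model, even with unrestricted auxiliary computation. Our main result, Theorem 2, is that **from an approximately centered pair, a randomized method halves the path parameter of (1) with an expected number $O(m^{1/2-1/21000})$ of solves**. It improves on [4, 5] by a power of $m$, and on [6] when $m=O(n)$. We have not optimized the exponent.

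The proof places a prior on the instance and follows the conditional mean of the next central point. This martingale can move slowly only by revealing a few large coordinates at a time. The method simulates its own future under the conditional distribution, which costs no solves, and rescales the coordinates that become large in the simulations. A Gaussian sketch, computed once, forces real and simulated runs to have nearly the same quadratic statistics. As a result, the real increments lie almost in the constraint subspace after rescaling, and this rules out slow progress.

Several ingredients are borrowed. Combining an entropy potential with a minimax theorem comes from bandit theory [14, 15]. Lemma 7 uses the energy identity of the least mean squares rule [16], and Lemma 8 uses a description-length argument as in adaptive data analysis [17]. The classical $\ell_1$ bound on a long step is also the starting point of [18], which concerns arithmetic cost for an explicitly given matrix.

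Section 2 reduces a long step to an estimation problem and states the algorithms. Section 3 proves the complexity bound, and Sect. 4 concludes.

## 2 Preliminaries and algorithm

Write $s=b-Ax$. Products, quotients and square roots of vectors are taken componentwise. A pair $(x,\mu)$ is *$\tau$-centered* if

$$Hx+A^T\mu+c=0,\qquad s>0,\quad \mu>0,\qquad \tau/2\le s_j\mu_j\le2\tau\quad(1\le j\le m).$$

Then $x$ is feasible, and its objective value is within $2m\tau$ of the optimum. We make two assumptions.

- **A1.** The symmetric matrix $H\succeq0$ and the vectors $b,c$ are known, and $H+A^TA$ is nonsingular. The matrix $A$ is accessed only through *solves*: the method chooses $\Theta$ and one right-hand side, and receives the exact solution of the system with matrix (2). Other computation is free.
- **A2.** A $\tau_0$-centered pair is given.

For every $\tau>0$ there is then a central pair $(x^*,\mu^*)$, that is, a $\tau$-centered pair with $s_j^*\mu_j^*=\tau$ for all $j$ [5]. Any two solutions of $Hx+A^T\mu+c=0$ satisfy

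$$(s-s')^T(\mu-\mu')=\|H^{1/2}(x-x')\|^2. \tag{3}$$

### 2.1 Preliminaries

We write $X\lesssim Y$ if $X\le C(\log m)^CY$ for an absolute constant $C$. Until Theorem 2, $m$ is assumed sufficiently large. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Let $\Phi(X)$ be the sum of the square roots of the singular values of $X$. We use four standard facts.

- **F1** [19]. One has $\Phi(X+Y)\le\Phi(X)+\Phi(Y)$ and $\Phi(XY)\le\|X\|_*^{1/2}\|Y\|_*^{1/2}$. If $X$ is triangular, then $\sum_t|X_{tt}|^{1/2}\le\Phi(X)$.
- **F2** [20]. A nonnegative martingale $(f_t)$ satisfies $\Pr\{\sum_t(f_t-f_{t-1})^2>a^2\}\le3\,\mathbb Ef_0/a$.
- **F3** [21]. Let $(X_i)$ be adapted to $(\mathcal F_i)$, with $0\le X_i\le a$ and $\mathbb E[\sum_{l>i}X_l\mid\mathcal F_i]\le a$ for all $i\ge0$. Then $\mathbb E(\sum_iX_i)^r\le r!(2a)^r$ for every integer $r\ge1$.
- **F4** [22]. Let $\Gamma$ have $q$ independent standard Gaussian columns, and let $K$ be fixed. With probability at least $1-2e^{-a}$,
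$$|\operatorname{tr}K(\Gamma\Gamma^T/q-I)|\le2\|K\|_F\big(\sqrt{a/q}+a/q\big).$$

Fix $\tau$. An *estimate* of the central pair consists of $\hat s>0$ and $\hat\eta\in\mathbb R^n$, with $\hat\mu=\tau/\hat s$. Put $\sigma=s^*/\hat s$ and $\zeta=(H^{1/2}x^*-\hat\eta)/\sqrt\tau$. The *error* of the estimate is

$$\mathcal D(\sigma,\zeta)=\sum_{j=1}^m(\sigma_j+\sigma_j^{-1}-2)+\|\zeta\|^2 .$$

**The estimation problem.** Fix $0<B\le3m$. An *instance* is a triple $(\mathcal V,\sigma,\zeta)$, where $\mathcal V$ is a subspace of $\mathbb R^{m+n}$, $\sigma>0$ and $\mathcal D(\sigma,\zeta)\le B$. In $\mathbb R^{m+n}\times\mathbb R^{m+n}$ define

$$\mathcal L=\mathcal V\times\mathcal V^\perp,\qquad z=B^{-1/2}(\sigma-\mathbf 1,\ \zeta\ ;\ \sigma^{-1}-\mathbf 1,\ -\zeta).$$

Let $J$ exchange the two halves, so that $J\mathcal L=\mathcal L^\perp$. Let $\mathcal I$ be the set of the $2m$ coordinates that carry $\sigma$ and $\sigma^{-1}$. For $j\in\mathcal I$, let $j'$ be its partner under $J$.

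A *scaling* is a positive diagonal matrix $w$ with $w_jw_{j'}=1$ on $\mathcal I$ and $w_j=1$ elsewhere. Let $M_w$ be the orthogonal projector onto $(w\mathcal L)^\perp=Jw\mathcal L$, and let $M=M_I$.

A procedure is given $o=Mz$ and may make *queries* $(w,g)\mapsto M_wg$. It outputs $\hat\sigma>0$ and $\hat\zeta$. Its *loss* is

$$\min\{1,\ \mathcal D(\sigma/\hat\sigma,\zeta-\hat\zeta)/B\}.$$

We split $z=z^++z^0$. The vector $z^+$ vanishes outside $\mathcal I$. On $\mathcal I$ its entries are $B^{-1/2}(\sigma_j^{\pm1}-2)_++1/m$. With $T=2\sqrt m$,

$$\|z^+\|_1\le T,\qquad\|z^0\|\le3. \tag{4}$$

Indeed, let $a\ge1$ and $d=a+a^{-1}-2$. Then $(a-2)_+\le d$ and $(\min\{a,2\}-1)^2+(a^{-1}-1)^2\le4d$.

### 2.2 Algorithm

We first construct a procedure for an instance drawn from a known Borel prior. A bar denotes conditional expectation given the information obtained so far. Put

$$y=z-o\in\mathcal L,\qquad p=\overline{z^+},\qquad G=\tfrac12\bar y^TJ\bar y .$$

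The parameters are

$$k=\lfloor m^{1/20000}\rfloor,\quad \Omega=k^{16},\quad\delta=k^{-64},\quad \ell=\delta^{-4},\quad q=\lceil T/k\rceil,\quad N=\lceil T\delta^3/k\rceil .$$

In particular, $T\ge\delta^{-144}$.

The procedure works in rounds. A round has $\ell+1$ stages: the $\ell$ queries of Step 2 below, followed by the whole of Step 3. Let $p$ denote the value at the start of a round, and let $v$ be its total change during the round. Decompose

$$v=\min(v,p)+(v-p)_+ .$$

Each round has a *side* $P$, the coordinate projector onto one of the two halves. It commutes with $M$. Let $\Delta$, $\Delta^0$, $\Delta^b$ and $L$ be the matrices whose $\ell+1$ columns are the stage increments of the conditional expectations of $z$, $Pz^0$, $P\min(v,p)$ and $P(v-p)_+$, respectively. Then

$$P\Delta=\Delta^0+\Delta^b+L. \tag{5}$$

Writing $L_j$ for row $j$ of $L$, put $S=\{j:\|L_j\|\ge\delta\}$.

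**Algorithm 1** (estimation under a prior)

**Step 0. Initialization.** Draw independent standard Gaussian matrices $\Gamma_1,\Gamma_2$ with $q$ columns each, and query $M\Gamma_1,M\Gamma_2$. Perform Step 3. Set $\lambda=\chi=0\in\mathbb R^{\mathcal I}$. Then run $N$ rounds of Steps 1–4.

**Step 1. Scaling.** Set $\lambda\leftarrow\max(\lambda,p)$, $F=\lambda+\chi$ and

$$w_j^2=\frac{1+\Omega F_{j'}}{1+\Omega F_j}\qquad(j\in\mathcal I).$$

Choose the side $P$ uniformly. Independently, with probability $\delta$ declare the round *real*, and run Steps 2 and 3 on the true instance. Otherwise the round is *simulated*. In that case draw an instance from the current conditional distribution, and run Steps 2 and 3 on it exactly as in a real round.

**Step 2. Scaled queries.** Repeat $\ell$ times: query $M_ww\bar y$ and update the conditional expectations.

**Step 3. Cleaning.** Query $M\bar y$. For every $j$ with $p_j\ge k$, also query $Me_j$ and $Me_{j'}$, unless they are known. Then update. Repeat this batch until two conditions hold: the update of $\bar y$ has norm at most $k$ outside those coordinates $j$, and $Me_j,Me_{j'}$ are known for every $j$ whose updated $p_j$ is at least $k$.

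**Step 4. Marking.** If the round was simulated, set $\chi_j=1$ for $j\in S$ and discard the simulated answers.

**Output.** Take $\hat\sigma=(\bar\sigma/\overline{\sigma^{-1}})^{1/2}$ and $\hat\zeta=\bar\zeta$ at the first real update with $G\le1/k$. If there is none, take $(\mathbf 1,0)$.

A simulated round makes no query to the true instance and leaves its conditional distribution unchanged.

### 2.3 Implementation

The first two lemmas connect the estimation problem with (1).

**Lemma 1** *(i) If $(x,\mu)$ is $2\tau$-centered, the estimate $\hat s=\sqrt{\tau s/\mu}$, $\hat\eta=H^{1/2}x$ has error at most $3m$.*

*(ii) If an estimate has error at most $1/100$, the solve with $\Theta=\operatorname{diag}(\hat s/\hat\mu)$ and right-hand side $(-c,\,b-2\hat s)$ returns a $\tau$-centered pair.*

*Proof* (i) Here $\hat s\le s$ and $\hat\mu\le\mu$. By (3),

$$\tau\mathcal D\le \mu^Ts^*+s^T\mu^*+\|H^{1/2}(x^*-x)\|^2-2m\tau=s^T\mu-m\tau\le3m\tau .$$

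(ii) The solution satisf$ $ies $s/\hat s+\mu/\hat\mu=2\cdot\mathbf 1$. The vectors $s/\hat s-\sigma$ and $\mu/\hat\mu-\sigma^{-1}$ have a nonnegative inner product by (3), and their sum has norm at most $1/100$. Each therefore has norm at most $1/100$. Since $\sigma_j^{\pm1}\in[0.9,1.11]$, the pair is $\tau$-centered. □

**Lemma 2** *An estimate with error at most $B$ defines an instance with $\mathcal V=\{(-Ax/\hat s,\ H^{1/2}x/\sqrt\tau):x\in\mathbb R^n\}$. Each query costs two solves, and $o$ costs three. The estimate $(\hat s\hat\sigma,\ \hat\eta+\sqrt\tau\hat\zeta)$ has error $\mathcal D(\sigma/\hat\sigma,\zeta-\hat\zeta)$.*

*Proof* Let $\omega\in\mathbb R^m$ contain the first $m$ entries of $w$. To project $(g_1,g_2)$ onto the scaled copy of $\mathcal V$, solve (2) with $\Theta=\operatorname{diag}(\hat s^2/(\tau\omega^2))$ and right-hand side $(\sqrt\tau H^{1/2}g_2,\,-\hat sg_1/\omega)$. These are the normal equations, and their second block also gives $Ax$. Two such projections give $M_wg$.

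One solve with right-hand side $(-c,0)$ gives $(x,\mu)$ with $Hx+A^T\mu+c=0$. The known vector

$$B^{-1/2}\big(b/\hat s-\mathbf 1,\ -\hat\eta/\sqrt\tau\ ;\ \mu/\hat\mu-\mathbf 1,\ (\hat\eta-H^{1/2}x)/\sqrt\tau\big)$$

lies in $z+\mathcal L$, so $M$ maps it to $o$. The last assertion follows from the definition of the error. □

**Lemma 3** *(i) At every time, $G\ge0$ and $\sum_{j\in\mathcal I}p_jp_{j'}\le4G+1$. The output formula has conditional expected loss at most $G$.*

*(ii) Suppose that the queries $M_wg$, $g\in\mathcal G$, have been made. Let $X\subset w\mathcal L$ be spanned by the vectors $g-M_wg$ and $JM_wg$, so that $X+JX$ contains $\mathcal G$. Let $a$ be the component of $w\bar y$ orthogonal to $X+JX$, and let $r=M_ww\bar y$. Then $\|r\|\le\|a\|$ and $G\le\|a\|\,\|r\|$.*

*Proof* (i) Since $y^TJy=0$ and $o$ is known, $G$ is minus the trace of the conditional covariance between the two halves of $z$. Thus

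$$BG=\sum_{j=1}^m\big(\bar\sigma_j\,\overline{\sigma_j^{-1}}-1\big)+\overline{\|\zeta-\bar\zeta\|^2}\ge0 .$$

The loss bound follows from $2\sqrt t-2\le t-1$.

Let $\tilde\sigma$ be a conditionally independent copy of $\sigma$, and put $t=\sigma_j/\tilde\sigma_j$. The $j$th summand is half the conditional mean of $t+t^{-1}-2$. On the event $\sigma_j\ge2$, $\tilde\sigma_j^{-1}\ge2$, this quantity is at least $\frac12(\sigma_j-2)(\tilde\sigma_j^{-1}-2)$. Using also the disjoint symmetric event, the summand is at least $\frac12\,\overline{(\sigma_j-2)_+}\ \overline{(\sigma_j^{-1}-2)_+}$. Hence $\sum p_jp_{j'}\le4G+2T/m$.

(ii) The space $JX$ is known and orthogonal to $wy$, so it is orthogonal to $w\bar y$. Hence $w\bar y-a\in X$ and $r=M_wa$. Since $wJw=J$, we get $G=\frac12a^TJa=(a-r)^TJr$. □

For $a,a'>0$, Taylor's formula gives

$$\psi(a',a):=a'\log(a'/a)-a'+a\ \ge\ \frac{(a'-a)^2}{2\max(a,a')}. \tag{6}$$

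Each $p_j$ is a martingale with values in $[1/m,T]$. The expected decrease of $p_j\log(T/p_j)$ in an update equals the expectation of $\psi(p_j^{\rm new},p_j)$. Consequently, for any division of the real future into consecutive updates at stopping times,

$$\mathbb E\Big[\sum\psi(p_j^{\rm new},p_j^{\rm old})\ \Big|\ \text{present}\Big]\le p_j\log(mT). \tag{7}$$

**Lemma 4** *At the start and end of every round, $\|M\bar y\|\le k$ and $G\le k^2$. Hence $\|Mv\|\le3k$ in a real round. The expected number of real queries in Algorithm 1 is $\lesssim T/k$.*

*Proof* The first assertion follows from the stopping rule in Step 3 and Lemma 3(ii). The second follows from (4).

By Doob's inequality, the expected number of indices that ever satisfy $p_j\ge k$ is at most $T/k$. This bounds the column queries, and also the batches that produce a new such index.

In any other nonfinal batch, $p$ changes by at least $k/2$ in norm on $\{j:p_j<k\}$. For such a change $d$, (6) gives

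$$\sum_j\psi\ge\tfrac14\sum_j\min(d_j^2/k,|d_j|)\ge k/16 .$$

By (7), the expected number of these batches is $\lesssim T/k$. The remaining queries number $O(q+\delta N\ell)=O(T/k)$ in expectation. □

The outer method uses a prior-free version of Algorithm 1, which Theorem 1 below provides.

**Algorithm 2** (QP-free method)

**Step 0.** Start with the pair in A2 and $\tau=\tau_0$.

**Step 1.** If $2m\tau\le\varepsilon$, stop. Otherwise halve $\tau$.

**Step 2.** Form the estimate of Lemma 1(i) and set $B=3m$. While $B>1/100$, run the procedure of Theorem 1, replace the estimate as in Lemma 2, and halve $B$.

**Step 3.** Make the solve of Lemma 1(ii). If its result is $\tau$-centered, accept it and go to Step 1. Otherwise go to Step 2 with the old pair.

## 3 Convergence

We first bound $G$ in terms of the increments of one round.

**Lemma 5** *In a real round, let $G_t$ be the value of $G$ after stage $t$. Then*

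$$\sum_{t=1}^{\ell}G_t^{1/3}\le\|w\Delta\|_*^{1/3}\,\Phi(M_ww\Delta)^{2/3}.$$

*Proof* Apply Lemma 3(ii) after stage $t$ with $\mathcal G=\{w\bar y_0,\dots,w\bar y_{t-1}\}$, obtaining $a_t$ and $r_t$. The $a_t$ are mutually orthogonal and $a_t^Tw\Delta e_t=\|a_t\|^2$. Thus $\sum\|a_t\|\le\|w\Delta\|_*$.

Put $r_0=M_ww\bar y_0$. For $t'<t$, the vector $r_{t'}$ is known after stage $t$ and is orthogonal to $wy$. Hence $r_t^Tr_{t'}=(w\bar y_t)^Tr_{t'}=0$. Also $M_ww\Delta e_t=r_t-r_{t-1}$.

Restrict attention to the indices with $r_t\ne0$. The matrix with entries $r_t^TM_ww\Delta e_{t'}/\|r_t\|$ is triangular with diagonal $\|r_t\|$, and its singular values are bounded by those of $M_ww\Delta$. By F1, $\sum\|r_t\|^{1/2}\le\Phi(M_ww\Delta)$. Hölder's inequality and $G_t\le\|a_t\|\|r_t\|$ finish the proof. □

For a quantity $X_i$ attached to round $i$, define

$$\langle X\rangle_{\rm r}=\mathbb E\sum_{i\text{ real}}X_i,\qquad\langle X\rangle_{\rm s}=\frac{\delta}{1-\delta}\,\mathbb E\sum_{i\text{ simulated}}X_i .$$

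Call $X$ *observable* if it is the same function, in both kinds of round, of the previous history and of the answers and auxiliary draws of that round. Given the history, these answers and draws have the same law in both kinds of round. For observable $X$, both averages therefore equal

$$\langle X\rangle:=\delta\,\mathbb E\sum_iX_i .$$

In particular, $\langle1\rangle=\delta N$ and $\langle\ell+1\rangle\lesssim T/k$.

Let $\mathbb E_i$ be expectation given the history before round $i$. Put

$$\kappa_j=\mathbb E_i\,\psi(p_j+v_j,p_j)+m^{-5}\qquad(j\in\mathcal I).$$

The superscript "fin" denotes a final value.

**Lemma 6** *In every round,*

$$\mathbb E_i\|\Delta^b_j\|^2\lesssim p_j\kappa_j,\qquad\mathbb E_i\|L_j\|\lesssim\kappa_j,\qquad\mathbb E_i\|v\|_1^2\lesssim T\|\kappa\|_1. \tag{8}$$

*Moreover,*

$$\langle\|\kappa\|_1\rangle\lesssim T,\qquad\langle\|\Delta^0\|_F^2\rangle\le9,\qquad\mathbb E\|\lambda^{\rm fin}\|_1\lesssim T,\qquad\mathbb E\|\chi^{\rm fin}\|_1\lesssim T\delta^{-2}, \tag{9}$$

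$$\Big\langle\sum_jF_{j'}\kappa_j\Big\rangle\lesssim k\delta^2T,\qquad\mathbb E\sum_j\chi_j^{\rm fin}\chi_{j'}^{\rm fin}\lesssim kT. \tag{10}$$

*Proof* By (6), $\min(v_j,p_j)^2\le4p_j\psi$ and $(v_j-p_j)_+\le4\psi$, where $\psi=\psi(p_j+v_j,p_j)$. The first bound in (8) follows from orthogonality of martingale increments. For the second, integrate F2 over $m^{-5}\le a\le\sqrt{\ell+1}\,T$. The third follows from (6) and the Cauchy–Schwarz inequality.

By (7), $\kappa_j\lesssim p_j$, and the conditional expected sum of $\kappa_j$ over all future real rounds is $\lesssim p_j$. This gives the first bound in (9). The second follows from (4). The third follows by integrating Doob's inequality over $[1/m,T]$. The fourth follows from $\Pr_i\{j\in S\}\lesssim\kappa_j/\delta$.

For (10), write $F$ as the sum of its increments between successive round starts. An increment $f$ at the start of round $i$ contributes $\lesssim\mathbb E\sum_jf_{j'}p_j$ to the left side, by the bound on future sums of $\kappa_j$.

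An increment of $\lambda$ is at most $p$, so it contributes $\lesssim k^2$ by Lemmas 3 and 4. An increment of $\chi$ comes from a simulated round, which leaves $p$ unchanged and marks $j'$ with conditional probability $\lesssim p_{j'}/\delta$. It therefore contributes $\lesssim k^2/\delta$. The total is $\lesssim Nk^2/\delta\lesssim k\delta^2T$.

Finally, $S$ lies in one half, so $j$ and $j'$ are never marked in the same round. Counting the later of the two marks gives

$$\mathbb E\sum_j\chi^{\rm fin}_j\chi^{\rm fin}_{j'}\lesssim\delta^{-1}\,\mathbb E\sum_i\sum_jF_{j'}\kappa_j\lesssim kT.\qquad\square$$

The following objects are used only in the analysis. Obtain $\tilde L$ from $L$ by setting the rows outside $S$ to zero and rounding the other entries toward zero to multiples of $m^{-5}$. Then

$$\|\tilde L_j\|\le\|L_j\|,\qquad\|(L-\tilde L)_j\|^2\le\delta\|L_j\|. \tag{11}$$

Define

$$Z=\tilde L(I+\tilde L^T\tilde L)^{-1/2},\qquad C=\tilde L(I+\tilde L^T\tilde L)^{-1},\qquad\Pi=ZZ^T=C\tilde L^T .$$

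We have $CC^T\preceq\Pi\preceq I$, $\|C\|\le1/2$ and $\|Z_j\|^2\le\|L_j\|$. Start with $R=I$, and replace $R$ by $R(I-\Pi)$ after each *simulated* round. Within a round, $R$ denotes its starting value.

For $1\le t\le\ell+1$, draw two independent continuations of the round from the appropriate conditional distributions. One starts after stage $t$ and the other after stage $t-1$. Let $c_t'$ and $c_t''$ be column $t$ of their matrices $C$. Put

$$u=\sum_t(c_t'-c_t''),\qquad U=Ru,\qquad V=L\mathbf 1 .$$

These auxiliary draws give no further information on the true instance.

**Lemma 7** *We have $\|R\|\le1$, and row $j$ of $I-R$ vanishes unless $j$ is marked. Furthermore,*

$$\sum_{\rm simulated}R\Pi R^T\preceq I,\qquad\sum_{\rm simulated}\|MRZ\|_F^2\le2\sum_{\rm simulated}\operatorname{tr}(MR\Pi), \tag{12}$$

$$\|u\|\le\ell+1,\qquad\mathbb E_i\,uu^T\preceq4\,\mathbb E_i\Pi,\qquad\mathbb E_i\,uV^T=\mathbb E_i\,CL^T. \tag{13}$$

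*Proof* Let $R_+=R(I-\Pi)$. The first two assertions follow by induction, since $I-R_+=(I-R)(I-\Pi)+\Pi$. Next,

$$RR^T-R_+R_+^T=R(2\Pi-\Pi^2)R^T\succeq R\Pi R^T$$

and

$$\|M(I-R_+)\|_F^2-\|M(I-R)\|_F^2=2\operatorname{tr}(MR\Pi)-2\|MRZ\|_F^2+\|MR\Pi\|_F^2 .$$

Since $\|MR\Pi\|_F\le\|MRZ\|_F$, summation proves (12).

The vectors $c_t'-c_t''$ and $Le_t$ are martingale differences when the two draws of index $t$ are added to the information at stage $t$. Given the history, $c_t'$ and $c_t''$ both have the law of $Ce_t$, and $(c_t',Le_t)$ has the law of $(Ce_t,Le_t)$. Given stage $t-1$, the vector $c_t''$ is independent of $Le_t$. Orthogonality of martingale differences now gives (13). □

Let $D$ be the diagonal matrix with

$$D_j=\delta\lfloor(\lambda_j+\lambda_{j'})/\delta\rfloor\quad(j\in\mathcal I)$$

and zeros elsewhere. It is nondecreasing from round to round. The next lemma is the only place where the Gaussian sketches are used.

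**Lemma 8** *Let $Y$ be either $U$ or $RZ$, and let $X$ be any of*

$$U^TMV,\qquad\|MY\|_F^2,\qquad\|D^{1/2}MY\|_F^2 .$$

*Here $M$ always belongs to the true instance. Then $|\langle X\rangle_{\rm r}-\langle X\rangle_{\rm s}|\lesssim\delta T$.*

*Proof* Let $\hat V$ be a sum of $\lceil\|V\|_1\rceil$ independent vectors, each equal to $\operatorname{sign}(V_j)e_j$ with probability $|V_j|/\lceil\|V\|_1\rceil$ and to zero with the remaining probability. It has mean $V$ and total variance at most $\|V\|_1$. Replacing $V$ by $\hat V$ changes neither average.

It suffices to find an observable $\hat X$ with

$$\mathbb E\Big|\sum_{i\in\mathcal T}(X_i-\hat X_i)\Big|\lesssim\delta^{-35}T^{3/4}, \tag{14}$$

where $\mathcal T$ is the set of real rounds or the set of simulated rounds. Indeed, $T\ge\delta^{-144}$. Below, a bound "in moments" holds in $L^r$ for every fixed $r$.

*Encoding.* Encode the following by a prefix-free binary word of length $\Lambda$:

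- the type of each round;
- the matrices $\tilde L$ of each round and of its $2\ell+2$ continuations;
- the vectors $\hat V$;
- the increments of $D$, one unit $\delta$ at a time.

Each nonzero entry or unit takes $O(\log m)$ bits, and $\Lambda\ge\operatorname{tr}D^{\rm fin}$. The word determines all $R,Z,U,\hat V$ and $D$.

We always have $|S|\le2(\ell+1)T/\delta$. Hence the matrices and vector of one round take $\lesssim T\delta^{-13}$ bits. By (7) and (8), those of all future rounds take $\lesssim T\delta^{-10}$ bits in conditional expectation. The increments of $D$ take $\lesssim\|\lambda^{\rm fin}\|_1/\delta$ bits. Each increment of $\|\lambda\|_1$ is at most $T$, and their future conditional expected sum is $\lesssim T$. By F3,

$$\beta:=1+\Lambda/q\lesssim\delta^{-14}\quad\text{in moments}. \tag{15}$$

*Concentration.* Put $\Sigma_a=\Gamma_a\Gamma_a^T/q$ for $a=1,2$. Consider a fixed rule that assigns a matrix $K$ to $M$, the other sketch, a code word and a round index. The sketch $\Gamma_a$ is independent of $M$ and of the other sketch. By F4 and a union bound over all words, using Kraft's inequality,

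$$|\operatorname{tr}K(\Sigma_a-I)|\le\Xi\,\beta\,\|K\|_F,\qquad 1\le\Xi\lesssim1\quad\text{in moments}. \tag{16}$$

This holds for the actual word, although that word depends on $\Gamma_a$. We use only a bounded number of rules, so one variable $\Xi$ serves for all of them. Enlarging $\Xi$ and using F4 again,

$$\max_{j,l\in\mathcal I}|(M\Sigma_aM-M)_{jl}|\le\Xi/\sqrt q. \tag{17}$$

The projector $M'$ of a simulated instance has the same joint law with the sketches as $M$. We may therefore require (17) for all these $M'$ as well. Since $M'\Gamma_a=M\Gamma_a$, the entries of $M-M'$ on $\mathcal I\times\mathcal I$ are at most $2\Xi/\sqrt q$ in absolute value.

*The matrices $Y_i$.* Let $\tilde\Pi_i=R\Pi R^T$ in a simulated round and $\tilde\Pi_i=0$ in a real one. By (13), $\|Y_i\|_F\le\ell+1$ and $\mathbb E_iY_iY_i^T\preceq8\,\mathbb E_i\tilde\Pi_i$. Put $h=1/(100\ell^2)$ and $Q_i=Y_iY_i^T-24\tilde\Pi_i$. On $\mathbb R^{\mathcal I}$,

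$$\mathbb E_ie^{hQ_i}\preceq I+\mathbb E_i(hQ_i+h^2Q_i^2)\preceq I+h\,\mathbb E_i\big(\tfrac32Y_iY_i^T-12\tilde\Pi_i\big)\preceq I .$$

As in [23], the Golden–Thompson inequality $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$ for symmetric matrices gives $\mathbb E\operatorname{tr}\exp(h\sum Q_i)\le2m$. With (12), this shows that

$$\rho:=\Big\|\sum_iY_iY_i^T\Big\|^{1/2}\lesssim\delta^{-4}\quad\text{in moments}. \tag{18}$$

If the matrices $W_i$ are determined by $M$, the other sketch and the word, then (16) yields

$$\Big|\sum_{i\in\mathcal T}\operatorname{tr}Y_i^T(\Sigma_a-I)W_i\Big|\le\Xi\,\beta\,\rho\,\Big(\sum_i\|W_i\|_F^2\Big)^{1/2}. \tag{19}$$

*The three statistics.* Let $\mathcal B=\{j:D_j\ge2k\}$. By Step 3, the columns $Me_j$, $j\in\mathcal B$, are known at the start of the round.

(a) For $\|MY\|_F^2$, take $\hat X=\operatorname{tr}Y^T\Sigma_1MY$. It is observable because $\Gamma_1^TM$ is known. Apply (19) with $W=MY$, for which $\sum\|W_i\|_F^2\lesssim N\ell^2\lesssim T\delta^{-5}$. This gives (14).

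(b) For $U^TM\hat V$, let $M_0$ be the projector onto the span of the known columns $Me_j$, $j\in\mathcal B$. Put $M_1=M-M_0$ and take

$$\hat X=U^TM_0\hat V+U^T\Sigma_1M_1\hat V,\qquad W=M_1\hat V .$$

Since $V=Pv-\Delta^b\mathbf 1$ and $M_1e_j=0$ for $j\in\mathcal B$,

$$\|W\|^2\lesssim\|\hat V-V\|^2+\|MPv\|^2+\sum_{j\notin\mathcal B}(\Delta^b\mathbf 1)_j^2 .$$

In a real round, $\|MPv\|\le3k$. In a simulated round, $\|M'Pv\|\le3k$, and hence

$$\|MPv\|^2\le9k^2+2\Xi\|v\|_1^2/\sqrt q .$$

Also $p_j\le3k$ outside $\mathcal B$. By (8) and (9), $\mathbb E[\Xi^{-1}\sum\|W_i\|^2]\lesssim T^{3/2}\delta^{-2}$. Hölder's inequality with (15), (18) and (19) gives (14).

(c) For $\|D^{1/2}MY\|_F^2$, the contribution of the rows in $\mathcal B$ is observable. Let $D'$ be the remaining part of $D$, so that $\|D'\|\le2k$. Estimate its contribution by the observable quantity

$$\operatorname{tr}Y^T\Sigma_1MD'M\Sigma_2Y .$$

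The error is the sum of two terms of the form (19). One has $a=2$ and $W=MD'MY$, and is bounded as in (a). The other has $a=1$ and $W=MD'M\Sigma_2Y$. For this term, (16) and (17) give

$$\|W\|_F^2\le\|D'M\Sigma_2MD'\|\,\operatorname{tr}(Y^T\Sigma_2Y)\lesssim\Big(k^2+\frac{\Xi\,k\operatorname{tr}D}{\sqrt q}\Big)\Xi\beta\ell^2 .$$

Since $\operatorname{tr}D\le\beta q$, we get $\sum\|W_i\|_F^2\lesssim\Xi^2\beta^2\delta^{-6}T^{3/2}$. The right side of (19) is $\lesssim\Xi^2\beta^2\rho\,\delta^{-3}T^{3/4}$. Its expectation is $\lesssim\delta^{-35}T^{3/4}$, which proves (14). □

**Lemma 9** *We have $\langle\|D^{1/2}MRZ\|_F^2\rangle_{\rm r}\lesssim\delta T$ and $\langle\|MRZ\|_F^2\rangle_{\rm r}\lesssim\sqrt\delta\,T$.*

*Proof* By (12) and (9),

$$\langle\|D^{1/2}MRZ\|_F^2\rangle_{\rm s}\le2\delta\,\mathbb E\operatorname{tr}D^{\rm fin}\lesssim\delta T .$$

Given the history, a simulated round is independent of the true $M$. Thus (13) gives the same bound with $U$ in place of $RZ$. Lemma 8 transfers both bounds to real rounds. This proves the first assertion, and also

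$$\langle\|D^{1/2}MU\|^2\rangle_{\rm r}\lesssim\delta T. \tag{20}$$

In a real round, $V=Pv-\Delta^b\mathbf 1$, $\|MPv\|\le3k$ and $p_j\le D_j+\delta$. Hence

$$|U^TMV|\le3k\|U\|+\big(\|D^{1/2}MU\|^2+\delta\|U\|^2\big)^{1/2}\Big(\sum_{j\in\mathcal I}\frac{(\Delta^b\mathbf 1)_j^2}{p_j}\Big)^{1/2}.$$

By (13), $\mathbb E_i\|U\|^2\le4(\ell+1)$, so the first term has average $\lesssim k\sqrt\ell\,\delta N\lesssim\delta^2T$. By (8), (9) and (20), the second has average $\lesssim\sqrt\delta\,T$. Lemma 8 now gives

$$|\langle U^TMV\rangle_{\rm s}|\lesssim\sqrt\delta\,T .$$

Conditional independence and (13) show that $\langle U^TMV\rangle_{\rm s}=\langle\operatorname{tr}MRCL^T\rangle_{\rm s}$. By (11), replacing $L$ with $\tilde L$ changes this average by at most

$$\langle\ell+1\rangle^{1/2}\langle\|L-\tilde L\|_F^2\rangle^{1/2}\lesssim\sqrt\delta\,T .$$

Thus $\langle\operatorname{tr}MR\Pi\rangle_{\rm s}\lesssim\sqrt\delta\,T$. By (12), $\langle\|MRZ\|_F^2\rangle_{\rm s}\lesssim\sqrt\delta\,T$. A final application of Lemma 8 finishes the proof. □

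**Lemma 10** *For every prior, Algorithm 1 has expected loss at most $2/k$.*

*Proof* Put $\mathcal E=\Delta^0+\Delta^b+L-\tilde L$. By (5),

$$P\Delta=\mathcal E+\tilde L=\mathcal E+Z(I+\tilde L^T\tilde L)^{1/2}. \tag{21}$$

For matrices with $\ell+1$ columns we repeatedly use

$$\langle\|X\|_*\rangle_{\rm r}\lesssim\big(T\langle\|X\|_F^2\rangle_{\rm r}\big)^{1/2}. \tag{22}$$

*The matrices $\mathcal E$ and $\tilde L$.* We have $w_j^2\le1+\Omega F_{j'}$. Since $F_j\ge p_j$, also $w_j^2p_j\le\Omega^{-1}+F_{j'}$. Lemma 6 and (11) give

$$\langle\|w\Delta^b\|_F^2\rangle\lesssim T/\Omega,\qquad\langle\|w(L-\tilde L)\|_F^2\rangle\lesssim\delta T,\qquad\langle\|w\tilde L\|_*+\|\tilde L\|_*\rangle\lesssim T .$$

In the last bound we used that the nuclear norm is at most the sum of the row norms. Splitting $w=\min(w,1)+(w-1)_+$ gives

$$\|w\Delta^0\|_*\le\big(\sqrt{\ell+1}+\sqrt{\Omega\|F\|_1}\big)\|\Delta^0\|_F .$$

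By (9), its average is $\lesssim(T+\Omega NT/\delta)^{1/2}\lesssim k^{-8}T$. Altogether,

$$\langle\|w\mathcal E\|_*\rangle\lesssim k^{-8}T,\qquad\langle\|wP\Delta\|_*\rangle\lesssim T. \tag{23}$$

*The matrix $Z$.* The columns of $(I-M)RZ$ lie in $\mathcal L$. Therefore

$$\|M_wwZ\|_F\le\|wMRZ\|_F+\|w(I-R)Z\|_F .$$

Since $w_j^2\le3\Omega+\Omega D_j$, Lemma 9 gives

$$\langle\|wMRZ\|_F^2\rangle_{\rm r}\lesssim\Omega\sqrt\delta\,T=k^{-16}T .$$

The matrix $(I-R)Z$ is supported on marked rows, where $w_j^2\le\Omega^{-1}+F_{j'}$. Thus

$$\|w(I-R)Z\|_F^2\le\frac{4(\ell+1)}\Omega+2\sum_jF_{j'}\|L_j\|+2\sum_j\chi_jF_{j'}\|(RZ)_j\|^2 .$$

The first two terms have average $\lesssim T/\Omega$, by (8) and (10). The third is observable, so we may average it over simulated rounds. By (12), (9) and (10), its average is at most

$$4\delta\,\mathbb E\sum_j\chi_j^{\rm fin}(\lambda_{j'}^{\rm fin}+\chi_{j'}^{\rm fin})\lesssim k\delta T .$$

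With (22), we obtain

$$\langle\|M_wwZ\|_*\rangle_{\rm r}\lesssim k^{-8}T. \tag{24}$$

*Conclusion.* By (21) and F1,

$$\Phi(M_wwP\Delta)\le(\ell+1)^{1/2}\|w\mathcal E\|_*^{1/2}+\|M_wwZ\|_*^{1/2}\big(\ell+1+\|\tilde L\|_*\big)^{1/2}.$$

By (23) and (24), its real average is $\lesssim k^{-4}T$. The side $P$ is uniform and independent of the instance and of $\Delta$. Subadditivity therefore gives

$$\langle\Phi(M_ww\Delta)\rangle_{\rm r}\lesssim k^{-4}T,\qquad\langle\|w\Delta\|_*\rangle\lesssim T .$$

Lemma 5 and Hölder's inequality yield

$$\Big\langle\sum_{t=1}^\ell G_t^{1/3}\Big\rangle\lesssim k^{-8/3}T .$$

With probability at least $1-4/(\delta N)$, there are at least $\delta N/2$ real rounds. If, in addition, $G>1/k$ at all real updates, then the sum of $G_t^{1/3}$ over these rounds is at least $\frac12k^{-4/3}T$. By Markov's inequality, the probability that $G$ never reaches $1/k$ is $\lesssim k^{-4/3}$, and so at most $1/k$ for large $m$. Lemma 3(i) completes the proof. □

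We now remove the prior.

**Theorem 1** *For all sufficiently large $m$, all $n$ and $0<B\le3m$, there is a randomized procedure that makes $\lesssim\sqrt m/k$ queries and has expected loss at most $3/\log^2m$ on every instance.*

*Proof* The instances form a compact metric space $\mathcal K$. The vector $o$, the answers to queries and the loss are continuous in their arguments.

Fix a prior. Abort Algorithm 1, with output $(\mathbf 1,0)$, if it exceeds $\log^2m$ times the query bound of Lemma 4. The resulting query limit $K\lesssim\sqrt m/k$ does not depend on the prior. The expected loss is at most $2/k+1/\log^2m\le2/\log^2m$. Fixing the random choices suitably gives a deterministic procedure with the same bound.

That procedure is a list of $K+1$ Borel maps from the previous answers to $(\log w,g)$, or finally to $(\log\hat\sigma,\hat\zeta)$. By the theorems of Lusin and Tietze, these maps can be replaced by continuous ones so that the run changes only on a set of arbitrarily small prior probability.

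Hence, for every prior, some deterministic $K$-query procedure has a continuous loss function whose integral is less than $\alpha=3/\log^2m$. Let $\mathcal H\subset C(\mathcal K)$ be the convex hull of all continuous loss functions of $K$-query procedures.

Suppose that $\mathcal H$ misses the open convex set $\{f:\max f<\alpha\}$. The Hahn–Banach and Riesz theorems then give a probability measure under which every member of $\mathcal H$ has integral at least $\alpha$. This is a contradiction. Thus some finite mixture of procedures has expected loss less than $\alpha$ on every instance. □

**Theorem 2** *Assume A1 and A2, and let $0<\varepsilon\le m\tau_0$. With probability one, Algorithm 2 stops at a strictly feasible primal–dual pair of (1) whose duality gap is at most $\varepsilon$. The expected number of solves is*

$$O\!\left(m^{\frac12-\frac1{21000}}\log\frac{2m\tau_0}{\varepsilon}\right),$$

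*with an absolute implied constant.*

*Proof* Let $m$ be large. By Lemma 1(i), Step 2 starts with an estimate of error at most $3m$. Whenever the current error is at most $B$, Theorem 1 and Markov's inequality show that the next error exceeds $B/2$ with probability at most $6/\log^2m$.

Step 2 makes $O(\log m)$ such calls. With probability at least $1/2$, it therefore ends with error at most $1/100$, and Step 3 accepts by Lemma 1(ii). The test in Step 3 needs no further solve, because the second block of (2) gives $Ax$.

By Lemma 2, one attempt uses $\lesssim\sqrt m/k$ solves, which is $O(m^{1/2-1/21000})$. The expected number of attempts for each $\tau$ is at most two, and $\tau$ is halved $\lceil\log_2(2m\tau_0/\varepsilon)\rceil$ times. Every accepted pair is $\tau$-centered, so the final gap is at most $\varepsilon$.

If $m$ is below the absolute threshold of Theorem 1, pad the estimation problem up to that threshold with coordinates on which $\sigma_j=1$ and $\mathcal V$ vanishes. Each padded query reduces to one original query, so every attempt uses $O(1)$ solves. □

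## 4 Conclusions

For linear and convex quadratic programs with an approximately centered starting pair, the square root of the number of constraints is not the true oracle complexity of halving the path parameter. A randomized QP-free method needs polynomially fewer KKT systems, each with a single right-hand side. In particular, no lower bound of order $m^{1/2-o(1)}$ per halving can hold for all randomized methods based on these systems.

The method relies on conditional distributions and a minimax choice, and its constants are very large, so we report no numerical tests. Two questions remain open: the optimal exponent, and whether some exponent below $1/2$ can be attained with polynomial work between solves.
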